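\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Nearly Instance-Optimal Error for Point Sets\\ under Concentrated Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Liang and Yi showed that a tuple of $n$ points in $\R^d$ can be released under $\rho$-\textit{concentrated geo-privacy (CGP)} with error $\tilde O(\sqrt{dn/\rho})$, and proposed the study of unordered point sets. This paper determines how far their bound can be improved once the order is dropped. Let privacy and error be measured in the bottleneck distance or in any $p$-Wasserstein distance, with $n$ public. Then, up to factors polylogarithmic in $n$, the optimal error around an input $x$ is
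\[
\min_k\Big\{\cost_k(x)+k^{\max\{1/2,\,1/p\}}\sqrt{d/\rho}\Big\},
\]
where $\cost_k(x)$ is the cost of clustering $x$ with $k$ centers. One mechanism attains this error on all inputs, and for every $x$, every mechanism incurs it on some input near $x$. Under standard geo-privacy, the second term becomes $kd/\varepsilon$. Thus the square-root gain of advanced composition is fully available for $p\ge2$, and its gain in $k$ disappears for the earth mover distance. The results hold in every dimension. They are information-theoretic: we do not give polynomial-time mechanisms.
\end{abstract}

\section{Introduction}

\textit{Geo-privacy (GP)} protects data from a metric space $(U,\dist)$ by making nearby inputs hard to tell apart. Liang and Yi \cite{LY23} introduced a concentrated version, based on the R\'enyi divergences $D_\alpha$.

\begin{definition}[GP \cite{ABCP13,CABP13} and CGP \cite{LY23}]
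A mechanism $M$ on $U$ is $(\varepsilon,\delta)$-GP if $\Pr[M(x)\in S]\le e^{\varepsilon\,\dist(x,x')}\Pr[M(x')\in S]+\delta$ for all inputs $x,x'$ and events $S$. We write $\varepsilon$-GP when $\delta=0$. It is $\rho$-CGP if, for all $x,x'$ and all $\alpha>1$,
\[
D_\alpha(M(x)\|M(x'))\le\alpha\rho\cdot\dist(x,x')^2 .
\]
\end{definition}

The most basic problem is the \textit{identity query}, which asks for a privatized copy of the input. For tuples $x,x'\in(\R^d)^n$ and $1\le p\le\infty$, let $\dist_p(x,x')$ be the $\ell_p$ norm of the $n$ Euclidean distances $\|x_i-x_i'\|$. Under $\dist_\infty$, perturbing every point gives error\footnote{The $\tilde O(\cdot)$ notation hides polylogarithmic factors in $n$ and $1/\beta$, where $\beta$ is the failure probability. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular, they do not depend on $p$ or $d$.} $\tilde O(dn/\varepsilon)$ under GP and $\tilde O(\sqrt{dn/\rho})$ under CGP \cite{LY23}. For tuples, these bounds are essentially tight around every input (see Remark 2 in Section~\ref{sec:lower}).

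\subsection{From Tuples to Sets}

A data collector often wants to know where a user has been and how often, but not in which order. The input is then a multiset of $n$ points, which we call a \textit{point set}. Liang and Yi single out this setting as a direction for future work. The unordered counterpart of $\dist_p$ is the \textit{Wasserstein distance}
\[
W_p(x,x'):=\min_{\pi}\dist_p\big(x,(x'_{\pi(1)},\dots,x'_{\pi(n)})\big),
\]
where $\pi$ ranges over the permutations of $[n]$. Here $W_1$ is the earth mover distance, and $W_\infty$ is the \textit{bottleneck distance}. Since $W_p\le\dist_p$, a mechanism that is private for $W_p$ is also private for $\dist_p$.

Suppose that $x$ consists of $k$ tight clusters. One would hope to pay for $k$ points instead of $n$. However, the clusters are unknown, and their sizes must be released along with their centers. The sizes are not Lipschitz functions of $x$. They also tolerate very little noise: under $W_\infty$, counting one point in the wrong cluster causes an error as large as the distance between two clusters.

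\subsection{Our Results}

From now on, $U$ is the space of point sets of size $n\ge2$ in $\R^d$ with the metric $W_p$, and $q:=\min\{p,2\}$. The \textit{clustering cost} of $x$ is
\[
\cost_k(x):=\min_{O\subseteq\R^d,\ 1\le|O|\le k}\big\|(\dist(x_i,O))_{i\in[n]}\big\|_p .
\]
For $p=1,2,\infty$, it corresponds to $k$-median, $k$-means and $k$-center. Define
\begin{align*}
P(k)&:=k^{1/q}\sqrt{d/\rho}, & \Gamma(x)&:=\min_{k\in[n]}\{\cost_k(x)+P(k)\},\\
P_\GP(k)&:=kd/\varepsilon, & \Gamma_\GP(x)&:=\min_{k\in[n]}\{\cost_k(x)+P_\GP(k)\}.
\end{align*}

No lower bound can hold at one fixed input, since a mechanism may always return that input. We prove one in a neighborhood of each input.

\begin{theorem}[Lower bound]\label{th:lower}
Let $1\le p\le\infty$ and let $M:U\to U$ be $\rho$-CGP. For every $x\in U$, there is an $x'$ with $W_p(x,x')\le\Gamma(x)/2$ such that, with probability at least $1/3$,
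\[
W_p(M(x'),x')=\Omega\big(\Gamma(x)/\log n\big).
\]
The same holds for $(\varepsilon,\delta)$-GP mechanisms with $\delta\le1/10$, with $\Gamma_\GP$ in place of $\Gamma$.
\end{theorem}

The functions $\Gamma$ and $\Gamma_\GP$ are $1$-Lipschitz, so their values at $x$ and $x'$ agree up to a factor of $2$. Our main result is that a single mechanism meets all of these lower bounds up to polylogarithmic factors.

\begin{theorem}[Upper bound]\label{th:upper}
Let $1\le p\le\infty$, $0<\beta\le1/2$ and $L:=\lceil\log_2(n/\beta)\rceil$. There is a $\rho$-CGP mechanism $M:U\to U$ such that for every $x\in U$, with probability at least $1-\beta$,
\[
W_p(M(x),x)=O\big(L^{11}\,\Gamma(x)\big).
\]
Likewise, there is an $\varepsilon$-GP mechanism with error $O(L\,\Gamma_\GP(x))$. Neither is claimed to run in polynomial time.
\end{theorem}

No bound on the coordinates is assumed. For the bottleneck distance and constant $\rho,\varepsilon$, Theorem~\ref{th:upper} gives the following errors, in place of $\tilde O(\sqrt{dn})$ and $\tilde O(dn)$.
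\begin{enumerate}
\item If $k$ balls of radius $R$ cover $x$, the error is $\tilde O(R+\sqrt{dk})$ under CGP and $\tilde O(R+dk)$ under GP.
\item If $x$ lies in the plane and has diameter $\omega$, then $\cost_k(x)=O(\omega/\sqrt k)$. The error is $\tilde O(\omega^{1/2}+1)$ under CGP and $\tilde O(\omega^{2/3}+1)$ under GP.
\item If $x$ lies on a trajectory of length $l$, then $\cost_k(x)\le l/k$. The error is $\tilde O((dl)^{1/3}+\sqrt d)$ under CGP and $\tilde O(\sqrt{dl}+d)$ under GP.
\end{enumerate}
One release answers all queries that are $1$-Lipschitz for $W_\infty$ with this error. An example is the distance to the $j$th nearest neighbor, simultaneously for all $j$ and all query points.

For the earth mover distance the conclusion is negative. With $\varepsilon=\sqrt{2\rho}$ we have $\Gamma_\GP\le\sqrt d\,\Gamma$, so in fixed dimension CGP improves on GP by at most a polylogarithmic factor, around every input.

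\subsection{Techniques}

The lower bound merges points of $x$ until many well-separated groups remain, and then moves these groups independently.

The CGP mechanism has two stages. The first finds $\tilde O(k)$ \textit{sites} that cluster $x$ well. It detects dense balls by privatizing an operator $A(A+w)^{-1}$, where $A$ is a kernel second-moment operator of the points not yet covered. The Lipschitz constant of this query depends on neither $n$ nor $d$.

The second stage assigns the points softly to the sites, and adds noise by \textit{shipping} random fractions of their weight along the edges of a sparse graph. This only moves existing weight over short distances. For privacy, we show that a change of the input is absorbed by a small change of the shipments. The privacy losses on the $\tilde O(k)$ edges form a vector whose $\ell_p$ norm is controlled by $W_p$, whereas CGP charges its $\ell_2$ norm. This is where the exponent $1/q$ comes from.

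\subsection{Related Work}

Geo-privacy for the earth mover distance was studied by Fernandes et al.\ \cite{FDM19}, who perturb each item, and by Imola et al.\ \cite{IRC24}, who analyze linear queries and shuffled item-wise releases. Boedihardjo et al.\ \cite{BSV24} characterize the worst-case error of the identity query under pure GP on convex subsets of normed spaces. For probability measures on $[0,1]^d$ under $W_1$, they obtain $\Theta(\min\{\varepsilon^{-1/(d+1)},1\})$. Our GP bounds use the same tools, namely packing \cite{HT10} and the exponential mechanism \cite{MT07}, in an instance-specific form. Liang et al.\ \cite{LSY26} balance approximation error against GP or CGP noise for functions in $L^2$, where one can project onto a linear basis. Wasserstein error has also been studied under central differential privacy \cite{BSV22,FMST24}, which protects an arbitrary change of one point. We are not aware of an earlier CGP mechanism that releases a general point set in $W_p$ with the error $\tilde O(\cost_k(x)+\sqrt{dk/\rho})$, for any $p\ge 2$.

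Several ingredients are borrowed. The first stage follows the halving scheme of Mettu and Plaxton \cite{MP04}. Its scores are a form of ridge leverage scores, whose relation to density is studied in \cite{PBV18}, and its noise is a Gaussian process as in \cite{HRW13}. Noise on flows was used by Levine and Feizi \cite{LF20} to certify image classifiers against $W_1$ perturbations, with a fixed noise scale on a pixel grid. Our scales depend on the data, so we use heavy-tailed noise as in smooth sensitivity \cite{NRS07,LY24}. The graph is a two-hop spanner in the spirit of \cite{TZ05}.

\section{Preliminaries}

\subsection{Notation}

We write $\log$ for the natural logarithm, $t_+=\max\{t,0\}$, and $1/\infty=0$. The distinct points of a point set are its \textit{locations}. The unit mass at $c$ is $\one_c$, and we identify $x$ with the measure $\sum_i\one_{x_i}$. The output distributions of our mechanisms do not depend on how the input is indexed. In privacy proofs we may therefore index $x,x'$ so that $\dist_p(x,x')=W_p(x,x')$.

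\subsection{Geo-Privacy}

\begin{lemma}[\cite{LY23,ABCP13}]\label{lm:basic}
\leavevmode
\begin{enumerate}
\item Adding $\mathcal N(0,\sigma^2I)$ to a $K$-Lipschitz query with values in a finite-dimensional Euclidean space is $K^2/(2\sigma^2)$-CGP.
\item Under adaptive composition, the parameters $\rho$ of CGP mechanisms add up, and so do the parameters $\varepsilon$ of pure GP mechanisms. Post-processing preserves both notions.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{vEH14,BS16}]\label{lm:renyi}
For $\alpha>1$, the divergence $D_\alpha$ is additive over product distributions, does not increase under post-processing, and is at least the KL divergence. If the log-ratio of two densities is everywhere at most $\varepsilon_0$ in absolute value, then $D_\alpha\le\alpha\varepsilon_0^2/2$.
\end{lemma}

\subsection{Wasserstein Distances}

For finite $p$, the metric $W_p$ extends to finitely supported nonnegative measures of equal total mass \cite{Vil09}. Here $W_p(\mu,\nu)^p$ is the least cost of moving $\mu$ to $\nu$, when moving mass $w$ over distance $r$ costs $wr^p$. Directly from this definition,
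\begin{equation}\label{eq:W}
W_p(t\mu,t\nu)=t^{1/p}W_p(\mu,\nu),\qquad W_p(\mu+b,\nu+b)\le W_p(\mu,\nu)
\end{equation}
for every $t>0$ and every measure $b\ge0$. We need a partial converse of the second statement. An inequality of this kind for $p=2$ appears in \cite{GHO21}.

\begin{lemma}\label{lm:cancel}
If $0\le b\le\mu$, then $W_p(\mu,\nu)\le2p\cdot W_p(\mu+b,\nu+b)$.
\end{lemma}
\begin{proof}
The triangle inequality through $(\mu+\nu)/2$ and \eqref{eq:W} give
\[
2^{1/p}W_p(\mu,\nu)\le W_p(2\mu,\mu+\nu)+W_p(\mu,\nu).
\]
Adding $\mu-b\ge0$ to both measures shows $W_p(2\mu,\mu+\nu)\le W_p(\mu+b,\nu+b)$. Finally, $2^{1/p}-1\ge1/(2p)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\subsection{Hard Families}

Let $y\in U$ and $\Delta>0$, and choose $m$ disjoint groups of points of $y$, of sizes $w_1,\dots,w_m\ge1$. For $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_j\in\{\pm1/\sqrt d\}^d$, obtain $y^\xi$ by translating group $j$ by $\Delta(mw_j)^{-1/p}\xi_j$. Translating one group is a change of $\Delta m^{-1/p}$ in $\dist_p$, and $\dist_p(y,y^\xi)=\Delta$.

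\begin{definition}
The point set $y$ \textit{has an $(m,\Delta)$-cube} if the groups can be chosen so that, for all $\xi,\xi'$,
\begin{equation}\label{eq:cube}
W_p(y^\xi,y^{\xi'})\ge\frac\Delta m\sum_{j}\|\xi_j-\xi'_j\|.
\end{equation}
\end{definition}

Every $y$ has a $(1,\Delta)$-cube for every $\Delta$, with all its points in one group. Indeed, in any matching between two translates of $y$, the displacements average to the difference of the two translations.

\begin{lemma}\label{lm:cube}
Suppose that $y$ has an $(m,\Delta)$-cube. Suppose also that $M$ is $\rho$-CGP and $\Delta\le P(m)/200$, or that $M$ is $(\varepsilon,1/10)$-GP and $\Delta\le P_\GP(m)/200$. Then $\Pr[W_p(M(y^\xi),y^\xi)\ge\Delta/4]\ge1/3$ for some $\xi$.
\end{lemma}
\begin{proof}
Let $D=md$ and $B_\xi=\{z:W_p(z,y^\xi)<\Delta/4\}$. Assume that $\Pr[M(y^\xi)\in B_\xi]\ge2/3$ for all $\xi$.

If $\xi_j$ and $\xi_j'$ differ in $h$ signs, then $\|\xi_j-\xi'_j\|=2\sqrt{h/d}\ge2h/d$. By \eqref{eq:cube}, $B_\xi$ can therefore meet $B_{\xi'}$ only if $\xi$ and $\xi'$ differ in fewer than $D/4$ signs. For uniformly random $\xi$ and any fixed $z$, symmetry and Hoeffding's inequality give
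\begin{equation}\label{eq:small}
\Pr_\xi[z\in B_\xi]\le u:=\min\{1/2,\,e^{-D/8}\}.
\end{equation}

In the GP case, $\Pr[M(y)\in B_\xi]\ge e^{-\varepsilon\Delta}(2/3-1/10)$ for every $\xi$. Averaging over $\xi$ and using \eqref{eq:small} gives $\varepsilon\Delta\ge\log\frac{17}{30u}>D/200$, as one checks separately for $D\le16$ and $D>16$. This is a contradiction.

In the CGP case, let $Y=M(y^\xi)$. The event $Y\in B_\xi$ has probability at least $2/3$, and would have probability at most $u$ if $Y$ and $\xi$ were independent. The inequalities of Pinsker and Fano then bound the mutual information from below:
\[
I(\xi;Y)\ge\max\{1/18,\ D/12-\log2\}\ge D/288 .
\]
On the other hand, $I(\xi;Y)$ is at most the average KL divergence of $M(y^\xi)$ from any fixed distribution. Comparing with $M(y)$ gives $I(\xi;Y)\le\rho\Delta^2$. Comparing with the input in which only group $j$ is left untranslated gives $I(\xi_j;Y\mid\xi_{-j})\le\rho\Delta^2m^{-2/p}$. As the $\xi_j$ are independent, $I(\xi;Y)\le\sum_jI(\xi_j;Y\mid\xi_{-j})$. The better of the two bounds is
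\[
I(\xi;Y)\le\rho\Delta^2m^{1-2/q}\le D/200^2,
\]
again a contradiction.
\end{proof}

\subsection{A Hard Family near Every Input}

\begin{lemma}\label{lm:merge}
Let $0<\gamma\le\cost_k(x)$ and $T=\lceil8\log n\rceil$. There are $y\in U$ with $W_p(x,y)\le\gamma$ and $m\ge(k+1)/2$ such that $y$ has an $(m,\Delta)$-cube for every $\Delta\le\gamma/(4T)$.
\end{lemma}
\begin{proof}
Start with $y=x$. As long as $W_p(x,y)<\gamma$, the number $N$ of locations of $y$ exceeds $k$. Put $m=\lceil N/2\rceil$. For a location $c$, let $w_c$ be its multiplicity and $r_c$ its distance to a nearest other location. Call $c$ \textit{light} if $(mw_c)^{1/p}r_c<\gamma/T$. If at least $m$ locations are not light, stop.

Otherwise, fix $m$ light locations and a nearest neighbor of each. Color all locations red or blue at random. For some coloring, at least $m/4\ge N/8$ of the fixed locations are red and have a blue neighbor. Move these onto their neighbors. This changes $y$ by less than $\gamma/T$ in $W_p$ and leaves at most $7N/8$ locations. After $T$ such steps we would still have $W_p(x,y)<\gamma$, but $N\le n(7/8)^T\le1$. Hence the process stops earlier.

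Take as groups the points at $m$ locations that are not light. The group at $c$ is translated over a distance $\Delta_c:=\Delta(mw_c)^{-1/p}\le r_c/4$. Its points in $y^\xi$ are at distance $\Delta_c\|\xi_c-\xi'_c\|\le2\Delta_c$ from their own copies in $y^{\xi'}$. They are at distance at least $\|c-c'\|/2\ge2\Delta_c$ from the points of $y^{\xi'}$ that come from any other location $c'$. So in every matching, each of them travels at least $\Delta_c\|\xi_c-\xi_c'\|$. It follows that $W_p(y^\xi,y^{\xi'})$ is at least $\Delta$ times the $p$th power mean of the $m$ numbers $\|\xi_c-\xi'_c\|$, which implies \eqref{eq:cube}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We only use that $P$ is increasing and $P(2k)\le2P(k)$, so the argument also applies to $P_\GP$. Write $\Gamma=\Gamma(x)$ and $\Delta=\Gamma/(800T)$.

If $P(1)>\Gamma/2$, take $y=x$ and $m=1$. Otherwise, let $k$ be the largest integer with $P(k)\le\Gamma/2$. Then $k<n$ because $\Gamma\le P(n)$, and so $\cost_k(x)\ge\Gamma/2$. Take $y$ and $m$ from Lemma~\ref{lm:merge} with $\gamma=\Gamma/4$. Then $P(m)\ge P(k+1)/2>\Gamma/4$.

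In both cases $y$ has an $(m,\Delta)$-cube and $\Delta\le P(m)/200$. Let $x'$ be the point set $y^\xi$ given by Lemma~\ref{lm:cube}. It satisfies $W_p(x,x')\le\Gamma/4+\Delta\le\Gamma/2$.
\end{proof}

{\bf Remark 1:} The proof uses privacy only through the values of $\dist_p$. Thus Theorem~\ref{th:lower} also holds for mechanisms that take a tuple and are only private for $\dist_p$, as in \cite{LY23}.

{\bf Remark 2:} Suppose that the error is measured in $\dist_p$ as well. Then every tuple satisfies \eqref{eq:cube} for $\dist_p$ and every $\Delta$, with $n$ singleton groups. The proof of Lemma~\ref{lm:cube} gives error $\Omega(P(n))$, or $\Omega(P_\GP(n))$, around every tuple. So the improvement in Theorem~\ref{th:upper} is possible only because the order is dropped.

\section{The Mechanisms}

For the CGP mechanism we may assume $p\le L$. Indeed, if $p>L\ge2$, then $\|v\|_p\le\|v\|_L\le2\|v\|_p$ on $\R^n$. We can then run the mechanism for the exponent $L$ with budget $\rho/4$, which at most doubles $\Gamma$.

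Sections~\ref{sec:sites} and \ref{sec:weights} take public parameters $k\in[n]$ and $\gamma>0$, where $\gamma$ is meant to be an upper bound on $\cost_k(x)$. Their privacy guarantees hold whether or not this bound is correct. We set
\[
J:=\lceil\log_2n\rceil+1\le L,\qquad N:=640kJ,\qquad\ell:=\lceil\log_2N\rceil,\qquad\Lambda:=\sqrt{\log(640k)}.
\]
Both $\ell$ and $\Lambda$ are $O(L)$.

\subsection{Technical Lemmas}

The next two lemmas are proved in Appendix~\ref{sec:proofs}. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm and $A+w$ for $A+wI$.

\begin{lemma}\label{lm:resolvent}
Let $v_i,v'_i$, $i\in[n]$, be vectors of norm at most $1$ in a real Hilbert space. Let $A=\sum_iv_iv_i^*$ and $A'=\sum_iv'_iv_i'^*$. For $w>0$ and $1\le q\le2$,
\[
\big\|A'(A'+w)^{-1}-A(A+w)^{-1}\big\|_\HS\le3\Big(\frac1w\sum_i\|v_i-v'_i\|^q\Big)^{1/q}.
\]
\end{lemma}

\begin{lemma}\label{lm:hubs}
For every list $C$ of at most $N$ points, there is a symmetric map $\mathrm{hub}:C\times C\to C$ such that $\|c-\mathrm{hub}(c,c')\|\le2\ell\|c-c'\|$ for all $c,c'$, and $\mathrm{hub}(c,\cdot)$ takes at most $8\ell^2$ values for each $c$.
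\end{lemma}

\subsection{Finding the Sites}\label{sec:sites}

\paragraph{A score for dense balls.}
For $r>0$, let $\Phi$ be a feature map of the Gaussian kernel, so that $\langle\Phi(y),\Phi(z)\rangle=e^{-\|y-z\|^2/(2r^2)}$. The vectors $\Phi(y)$ have norm $1$, and $\Phi$ is $(1/r)$-Lipschitz. Given weights $\lambda_i\in[0,1]$ and $w>0$, define
\[
A:=\sum_i\lambda_i^2\,\Phi(x_i)\Phi(x_i)^*,\qquad\score(y):=\big\langle\Phi(y),A(A+w)^{-1}\Phi(y)\big\rangle .
\]

\begin{lemma}\label{lm:score}
We have $\score(y)\le\frac1w\sum_i\lambda_i^2e^{-\|x_i-y\|^2/r^2}$. If at least $w$ indices satisfy $\lambda_i\ge3/4$ and $\|x_i-y\|\le r$, then $\score(y)\ge1/10$.
\end{lemma}
\begin{proof}
The first claim follows from $A(A+w)^{-1}\preceq A/w$. For the second, we use the ridge regression identity
\[
1-\score(y)=w\big\langle\Phi(y),(A+w)^{-1}\Phi(y)\big\rangle=\min_{t\in\R^n}\Big\{\Big\|\Phi(y)-\sum_it_i\lambda_i\Phi(x_i)\Big\|^2+w\|t\|_2^2\Big\}.
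\]
Let $I$ be the given set of indices and $\kappa=\frac34e^{-1/2}$, so that $\langle\Phi(y),\lambda_i\Phi(x_i)\rangle\ge\kappa$ on $I$. Take $t_i=\kappa/(2|I|)$ on $I$ and $t_i=0$ elsewhere. The objective is at most $1-\kappa^2+\kappa^2/4+\kappa^2/4$. Hence $\score(y)\ge\kappa^2/2=9/(32e)>1/10$.
\end{proof}

\paragraph{The algorithm.}
Algorithm~\ref{alg:sites} runs for $J$ rounds, each of which halves a bound on the number of uncovered points. Round $j$ uses
\[
n_j:=2^{J+2-j},\qquad r_j:=64\gamma\,n_j^{-1/p},\qquad w_j:=\frac{n_j}{16k},\qquad R_j:=(2\Lambda+j)r_j .
\]
Note that $4n\le n_1<8n$, $n_J=4$, and $8\gamma/n\le r_1\le r_2\le\cdots$. A \textit{site} is a point $c$ together with a radius $r_c$. Sites from different rounds count as distinct even if their points coincide. For the final list $C$ of sites, let
\[
s_c(z):=r_c+\|z-c\|,\qquad s(z):=\min_{c\in C}s_c(z),\qquad\cost_C(x):=\big\|(s(x_i))_{i\in[n]}\big\|_p .
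\]

\begin{algorithm}[ht]
\caption{Private Sites}\label{alg:sites}
\begin{flushleft}
\textbf{Input}: $x\in U$; $k$; $\gamma$; a public finite set $Q\subseteq\R^d$\\
\textbf{Output}: a list $C$ of at most $N$ sites
\end{flushleft}
\begin{algorithmic}[1]
\STATE $C\gets\emptyset$, $\sigma^{-2}\gets3200\log(8J|Q|/\beta)$
\FOR{$j=1,\dots,J$}
\STATE $u_i\gets\min\{1,(\dist(x_i,C)-R_j)_+/r_j\}$ for $i\in[n]$, where $\dist(x_i,\emptyset)=\infty$
\STATE $\bar u\gets\frac1{n_j}\max_{|I|\le n_j}\sum_{i\in I}u_i$, and $\lambda_i\gets(u_i-\bar u)_+$ for $i\in[n]$
\STATE draw a centered Gaussian vector $(\zeta_y)_{y\in Q}$ with covariance $\sigma^2e^{-\|y-y'\|^2/r_j^2}$
\STATE $Q_j\gets\{y\in Q:\score(y)+\zeta_y\ge3/40\}$, using $r=r_j$ and $w=w_j$
\STATE $C_j\gets$ a maximal subset of $Q_j$ with pairwise distances greater than $2\Lambda r_j$
\STATE truncate $C_j$ to at most $640k$ points, and add them to $C$ with radius $r_j$
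\ENDFOR
\RETURN $C$
\end{algorithmic}
\end{algorithm}

Call an index $i$ \textit{active} if $\lambda_i>0$. On every input, fewer than $n_j$ indices are active in round $j$, since otherwise $n_j$ of the $u_i$ would sum to more than $n_j\bar u$. This is the reason for subtracting $\bar u$.

\begin{lemma}\label{lm:sites-priv}
If $\log|Q|=O(dL)$, then Algorithm~\ref{alg:sites} is $O(L^2dk^{2/q}/\gamma^2)$-CGP.
\end{lemma}
\begin{proof}
Fix a round $j$ and the sites found before it. Let $x,x'$ be two inputs, $W=W_p(x,x')$, and $v_i=\lambda_i\Phi(x_i)$. We use primes for quantities computed from $x'$. We have $|u_i-u'_i|\le\|x_i-x'_i\|/r_j$, and H\"older's inequality gives $|\bar u-\bar u'|\le n_j^{-1/p}W/r_j$. Therefore
\[
\|v_i-v'_i\|\le|\lambda_i-\lambda_i'|+\|\Phi(x_i)-\Phi(x'_i)\|\le\frac{2\|x_i-x'_i\|+n_j^{-1/p}W}{r_j}.
\]
At most $2n_j$ of these differences are nonzero. So their $\ell_p$ norm is at most $4W/r_j$, and their $\ell_q$ norm is at most $(2n_j)^{1/q-1/p}\cdot4W/r_j$. By Lemma~\ref{lm:resolvent}, the map $x\mapsto A(A+w_j)^{-1}$ has Lipschitz constant at most
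\[
3\Big(\frac{16k}{n_j}\Big)^{1/q}(2n_j)^{1/q-1/p}\,\frac{4n_j^{1/p}}{64\gamma}\le\frac{6k^{1/q}}\gamma
\]
in the Hilbert--Schmidt norm.

Project this operator orthogonally onto the finite-dimensional span of the operators $\Phi(y)\Phi(y)^*$, $y\in Q$, and add $\mathcal N(0,\sigma^2I)$ in that span. The inner products of the result with the $\Phi(y)\Phi(y)^*$ have the same joint distribution as the noisy scores in line 6. By Lemma~\ref{lm:basic}, the round is $18k^{2/q}/(\gamma\sigma)^2$-CGP. The claim follows from $\sigma^{-2}=O(dL)$ and composition over the $J$ rounds.
\end{proof}

\begin{lemma}\label{lm:sites-util}
Suppose that $\cost_k(x)\le\gamma$ and that every $x_i$ is within $\gamma/n$ of $Q$. With probability at least $1-\beta/4$, the list $C$ is nonempty and:
\begin{enumerate}
\item[(a)] $\cost_C(x)=O(L^2\gamma)$;
\item[(b)] each site $c$ has a set $I_c\subseteq[n]$ of at least $(\gamma/r_c)^p/(10k)$ indices with $\|x_i-c\|\le\Lambda r_c$, and each index lies in at most $J$ of these sets.
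\end{enumerate}
\end{lemma}
\begin{proof}
With probability at least $1-\beta/4$, we have $|\zeta_y|\le1/40$ for all $y$ in all rounds. We argue on this event.

\textit{Part (b).} Every $y\in Q_j$ has score at least $1/20$. In the upper bound of Lemma~\ref{lm:score}, the active points farther than $\Lambda r_j$ from $y$ contribute at most $n_je^{-\Lambda^2}/w_j=1/40$. So at least $w_j/40=n_j/(640k)$ active points lie within $\Lambda r_j$ of $y$. For $c\in C_j$, let $I_c$ be the set of their indices. These sets are disjoint within a round. Hence $|C_j|\le640k$, and the truncation removes nothing. Since $n_j=(64\gamma/r_j)^p$, we get (b).

\textit{Part (a).} We show by induction that, at the start of round $j$, at most $n_j/4$ points are farther than $R_j$ from $C$. This holds for $j=1$ because $n\le n_1/4$.

Assume it for $j$. Then $\bar u\le1/4$. Call a point \textit{far} if its distance from $C$ exceeds $R_j+r_j$. The points that are far at the start of the round have $\lambda_i\ge3/4$. By Markov's inequality, at most $(4\gamma/r_j)^p\le n_j/16$ points are farther than $r_j/4$ from the centers of an optimal $k$-clustering. The other points split into at most $k$ groups of diameter at most $r_j/2$.

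Consider a group with at least $w_j$ far points. Since $\gamma/n\le r_j/2$, some $y\in Q$ is within $r_j$ of the whole group. By Lemma~\ref{lm:score}, $y\in Q_j$. By maximality, a new site lies within $2\Lambda r_j$ of $y$, and so no point of the group is far after the round. In total, at most
\[
n_j/16+kw_j=n_j/8=n_{j+1}/4
\]
points remain far. As $R_j+r_j\le R_{j+1}$, the induction is complete.

Since $n_J/8<1$, no point is far after round $J$. Assign each point to the first round $j$ after which it is not far. At most $n_j$ points are assigned to round $j$, and each has $s(x_i)\le R_j+2r_j=O(Lr_j)$. Their $\ell_p$ norm is $O(L\gamma)$. Summing over the $J$ rounds gives (a).
\end{proof}

\subsection{Releasing the Weights}\label{sec:weights}

Now let $C$ be any public nonempty list of at most $N$ sites.

\paragraph{Soft assignment.}
With $a:=p+\ell$, assign a point $z$ to the site $c$ with weight
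\[
\phi_c(z):=\frac{s_c(z)^{-a}}{\sum_{c'\in C}s_{c'}(z)^{-a}} .
\]
We have $\phi_c\le(s/s_c)^a$. Treating the sites with $s_c\le2s$ and $s_c>2s$ separately, we obtain
\begin{equation}\label{eq:moment}
\sum_c\phi_c(z)s_c(z)^p\le(2^p+N2^{-\ell})\,s(z)^p\le(3s(z))^p .
\end{equation}

\paragraph{The graph.}
Using Lemma~\ref{lm:hubs}, let $E:=\{(c,\mathrm{hub}(c,c')):c,c'\in C\}$. This is a set of at most $8\ell^2N$ directed edges, possibly with loops. For $e=(c,h)\in E$, define
\[
D_e:=r_c+\|c-h\|,\qquad\psi_e(z):=\sum_{c':\,\mathrm{hub}(c,c')=h}\phi_c(z)\phi_{c'}(z),\qquad b_e:=\frac1{8\ell^2N}\Big(\frac\gamma{D_e}\Big)^p .
\]
Thus $\psi(z)$ is the distribution of the edge $e=(c,\mathrm{hub}(c,c'))$ when $c$ and $c'$ are drawn independently from $\phi(z)$. This edge satisfies $D_e\le2\ell(s_c(z)+s_{c'}(z))$. By \eqref{eq:moment} and Minkowski's inequality,
\begin{equation}\label{eq:edge}
\sum_e\psi_e(z)D_e^p\le(12\ell\,s(z))^p .
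\end{equation}
We will use \eqref{eq:edge} for both privacy and utility. The numbers $b_e$ are public dummy weights, which keep the noise scales away from zero.

In Algorithm~\ref{alg:weights}, each edge ships a random fraction of its load from its tail to its head. Only the totals at the sites are released.

\begin{algorithm}[ht]
\caption{Private Weights}\label{alg:weights}
\begin{flushleft}
\textbf{Input}: $x\in U$; $k$; $\gamma$; the sites $C$\\
\textbf{Output}: $Y\in\R^C$
\end{flushleft}
\begin{algorithmic}[1]
\STATE $t\gets\lceil\log_2(4|E|/\beta)\rceil$
\FOR{$e\in E$}
\STATE $H_e\gets b_e+\sum_i\psi_e(x_i)$
\STATE draw $Z_e$ with pdf $\frac t2(1+|z|)^{-t-1}$, and set $S_e\gets H_e(1+Z_e)/2$
\ENDFOR
\RETURN $Y=\sum_{e=(c,h)}\big((H_e-S_e)\one_c+S_e\one_h\big)$
\end{algorithmic}
\end{algorithm}

Put $b:=\sum_{e=(c,h)}b_e\one_c$ and $F(x):=\sum_i\sum_c\phi_c(x_i)\one_c$. For a flow $f\in\R^E$, put $\partial f:=\sum_{e=(c,h)}f_e(\one_h-\one_c)$. Since $\sum_h\psi_{(c,h)}=\phi_c$, we can write
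\begin{equation}\label{eq:Y}
Y=b+F(x)+\partial S .
\end{equation}

\begin{lemma}\label{lm:flow}
For all $x,x'\in U$, there are $g\in\R^E$ and $\eta\in\R_{\ge0}^E$ such that $F(x')-F(x)=\partial g$,
\[
|\log(H'_e/H_e)|\le\eta_e,\qquad|g_e|\le(\exp(\eta_e)-1)\min\{H_e,H'_e\}\qquad\text{for all }e\in E,
\]
and $\|\eta\|_p\le48a\ell\,(8\ell^2N)^{1/p}\,W_p(x,x')/\gamma$. Here $H$ and $H'$ are the loads on $x$ and $x'$.
\end{lemma}
\begin{proof}
Move the points along $z_i=x_i+\theta(x'_i-x_i)$, $\theta\in[0,1]$. The functions $s_c(z_i)$, $\phi_c(z_i)$ and the loads are Lipschitz in $\theta$. A dot denotes a derivative in $\theta$, which exists almost everywhere. Let $\nu_i=\|x'_i-x_i\|/s(z_i)$. At $z_i$ we have $|\dot s_c|\le\nu_is_c$, hence
\[
|\dot\phi_c|\le2a\nu_i\phi_c,\qquad|\dot\psi_e|\le4a\nu_i\psi_e .
\]
Using $\sum_c\phi_c=1$, $\sum_c\dot\phi_c=0$ and the symmetry of $\mathrm{hub}$, we also have
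\[
\sum_c\dot\phi_c\one_c=\sum_{c,c'}\big(\phi_c\dot\phi_{c'}-\dot\phi_c\phi_{c'}\big)\big(\one_{\mathrm{hub}(c,c')}-\one_c\big).
\]
The right-hand side is $\partial$ applied to a flow of absolute value at most $4a\nu_i\psi_e(z_i)$ on each edge $e$. Summing over $i$, we get a flow $f(\theta)$ with $\dot F=\partial f(\theta)$ and
\[
\max\{|f_e(\theta)|,|\dot H_e(\theta)|\}\le\eta_e(\theta)H_e(\theta),\qquad\text{where }\ \eta_e(\theta):=4a\sum_i\frac{\psi_e(z_i)}{H_e(\theta)}\,\nu_i .
\]
The coefficients $\psi_e(z_i)/H_e(\theta)$ sum to at most $1$ over $i$, and $H_e(\theta)\ge b_e$. Jensen's inequality and \eqref{eq:edge} give
\[
\sum_e\eta_e(\theta)^p\le(4a)^p\sum_i\nu_i^p\sum_e\frac{\psi_e(z_i)}{b_e}\le8\ell^2N\Big(\frac{48a\ell}\gamma\Big)^p\sum_i\|x'_i-x_i\|^p .
\]

Set $g=\int_0^1f(\theta)\,d\theta$ and $\eta_e=\int_0^1\eta_e(\theta)\,d\theta$. The bound on $\|\eta\|_p$ follows from Minkowski's inequality, and the bound on $H_e'/H_e$ follows by integrating $\dot H_e/H_e$. The same integration gives $H_e(\theta)\le H_e(0)\exp(\int_0^\theta\eta_e(\theta')\,d\theta')$. Therefore
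\[
|g_e|\le\int_0^1\eta_e(\theta)H_e(\theta)\,d\theta\le(\exp(\eta_e)-1)H_e(0).
\]
Integrating from $\theta=1$ backwards gives this bound with $H_e(1)$ as well.
\end{proof}

\begin{lemma}\label{lm:weights-priv}
Algorithm~\ref{alg:weights} is $O(L^{12}k^{2/q}/\gamma^2)$-CGP.
\end{lemma}
\begin{proof}
Take $g$ and $\eta$ from Lemma~\ref{lm:flow}. By \eqref{eq:Y}, the outputs on $x$ and $x'$ are the images of $S$ and $g+S'$ under the same map $f\mapsto b+F(x)+\partial f$. It suffices to compare these two product distributions.

Fix an edge and drop its subscript. Write a real number both as $H(1+z)/2$ and as $g+H'(1+z')/2$. The densities of $S$ and $g+S'$ at this number are $\frac tH(1+|z|)^{-t-1}$ and $\frac t{H'}(1+|z'|)^{-t-1}$. From
\[
z=\frac{H'}Hz'+\Big(\frac{H'}H-1\Big)+\frac{2g}H
\]
we get $1+|z|\le(3\exp(\eta)-2)(1+|z'|)\le\exp(3\eta)(1+|z'|)$. The same holds with $z$ and $z'$ exchanged. So the log-ratio of the two densities is at most $\eta+3(t+1)\eta\le7t\eta$ in absolute value.

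By Lemma~\ref{lm:renyi}, the R\'enyi divergence of order $\alpha$ between the outputs is at most $\frac{49}2\alpha t^2\|\eta\|_2^2$. Moreover,
\[
\|\eta\|_2\le|E|^{1/q-1/p}\|\eta\|_p\le48a\ell\,(8\ell^2N)^{1/q}\,W_p(x,x')/\gamma .
\]
Finally, $t$, $a$ and $\ell$ are $O(L)$, and $8\ell^2N=O(L^3k)$.
\end{proof}

\paragraph{Removing the dummy weights.}
If $Y\ge0$, let $\hat x$ minimize $W_p(\hat x+b,Y)$ over the finitely many point sets of size $n$ supported on $C$. Otherwise, let $\hat x$ be a fixed point set. This is post-processing.

\begin{lemma}\label{lm:weights-util}
If $C$ satisfies (a) and (b) of Lemma~\ref{lm:sites-util}, then $W_p(\hat x,x)=O(L^4\gamma)$ with probability at least $1-\beta/4$.
\end{lemma}
\begin{proof}
Since $\Pr[|Z_e|>1]=2^{-t}$, with probability at least $1-\beta/4$ we have $0\le S_e\le H_e$ for all $e$. Then $Y\ge0$, and the shipments are a way of moving $b+F(x)$ to $Y$. By \eqref{eq:edge},
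\[
W_p(b+F(x),Y)^p\le\sum_eH_eD_e^p\le\gamma^p+(12\ell\,\cost_C(x))^p .
\]
By \eqref{eq:moment}, $W_p(x,F(x))\le3\,\cost_C(x)$. With (a) and \eqref{eq:W}, this gives $W_p(x+b,Y)=O(L^3\gamma)$. Some point set supported on $C$ is within $\cost_C(x)$ of $x$. Hence also $W_p(\hat x+b,Y)=O(L^3\gamma)$, and so
\[
W_p(x+b,\hat x+b)=O(L^3\gamma).
\]

The mass of $b$ at a site $c$ is at most $(\gamma/r_c)^p/N$, which is at most $|I_c|/J$ by (b). Spread this mass evenly over the points indexed by $I_c$, and call the resulting measure $b'$. Each index receives at most $1/J$ from each of at most $J$ sites, so $b'\le x$. Also,
\[
W_p(b,b')^p\le\sum_{c\in C}\frac{(\gamma/r_c)^p}N(\Lambda r_c)^p\le(\Lambda\gamma)^p .
\]
Thus $W_p(x+b',\hat x+b')\le O(L^3\gamma)+2\Lambda\gamma=O(L^3\gamma)$. Lemma~\ref{lm:cancel} and $p\le L$ finish the proof.
\end{proof}

\subsection{The Identity Query}

We can now prove Theorem~\ref{th:upper}.

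\paragraph{CGP mechanism.}
There are four steps. Each uses budget $\rho/4$ and fails with probability at most $\beta/4$.
\begin{enumerate}
\item Add $\mathcal N(0,\frac{2n}\rho I)$ to each point, as in \cite{LY23}, and release the noisy points without their order. This is $(\rho/4)$-CGP because $\dist_2\le\sqrt n\,\dist_p$. With probability at least $1-\beta/4$, every point moves by at most some $R=O(\sqrt{ndL/\rho})$. Let $Q$ be a union of nets of resolution $\sqrt{d/\rho}/n$, one for the ball of radius $R$ around each noisy point. The volume bound gives $|Q|\le n(1+2Rn\sqrt{\rho/d})^d$, so $\log|Q|=O(dL)$.
\item Release $\tilde\Gamma:=\max\big\{P(1),\ \Gamma(x)+\sqrt{2/\rho}\,\big(Z+\sqrt{2\log(8/\beta)}\big)\big\}$, where $Z\sim\mathcal N(0,1)$. This is $(\rho/4)$-CGP because $\Gamma$ is $1$-Lipschitz. Let $k$ be the largest integer in $[n]$ with $P(k)\le\tilde\Gamma$. Let $\gamma:=K_0L^6\tilde\Gamma$, for a large absolute constant $K_0$.
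\item Run Algorithm~\ref{alg:sites}. If it returns no site, output a fixed point set.
\item Run Algorithm~\ref{alg:weights} and output $\hat x$.
\end{enumerate}

For every outcome of steps 1 and 2, we have $\gamma\ge K_0L^6k^{1/q}\sqrt{d/\rho}$. By Lemmas~\ref{lm:sites-priv} and \ref{lm:weights-priv}, steps 3 and 4 are each $(\rho/4)$-CGP when $K_0$ is large enough. So the mechanism is $\rho$-CGP.

With probability at least $1-\beta/4$, step 2 gives $\Gamma(x)\le\tilde\Gamma=O(\sqrt L\,\Gamma(x))$, where we use $\Gamma(x)\ge\sqrt{d/\rho}$. In that case $k$ is at least the minimizer in the definition of $\Gamma(x)$, so $\cost_k(x)\le\Gamma(x)\le\gamma$. If step 1 also succeeds, every $x_i$ is within $\gamma/n$ of $Q$. Lemmas~\ref{lm:sites-util} and \ref{lm:weights-util} then bound the error by $O(L^4\gamma)=O(L^{11}\Gamma(x))$.

\paragraph{GP mechanism.}
Here any $p\in[1,\infty]$ can be handled directly. First add noise with pdf $\propto e^{-\varepsilon\|z\|/(2n)}$ to each point and drop the order. This is $(\varepsilon/2)$-GP because $\dist_1\le n\,\dist_p$. The length of each noise vector has a gamma distribution with shape $d$ and scale $2n/\varepsilon$. So with probability at least $1-\beta/2$, all lengths are $O(ndL/\varepsilon)$. As above, we obtain a set $Q$ with $\log|Q|=O(dL)$ that, on this event, has a point within $d/(n\varepsilon)$ of every $x_i$.

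Give a point set $y$ with $j$ locations, all in $Q$, the weight $\pi(y):=(2n|Q|)^{-j}$. There are at most $(n|Q|)^j$ such point sets, so all the weights sum to at most $1$. Output $y$ with probability proportional to $\pi(y)e^{-\varepsilon W_p(x,y)/4}$. This is $(\varepsilon/2)$-GP by the triangle inequality. For any fixed candidate $y^*$, with probability at least $1-\beta/2$,
\[
W_p(x,y)\le W_p(x,y^*)+\frac4\varepsilon\log\frac2{\beta\,\pi(y^*)} .
\]
Let $k$ attain $\Gamma_\GP(x)$ and take an optimal $k$-clustering. Replace each center by the nearest point of its cluster, which at most doubles the cost, and round this point to $Q$. Moving each cluster to its new center gives a $y^*$ with $W_p(x,y^*)\le2\,\cost_k(x)+d/\varepsilon$ and $\log(1/\pi(y^*))=O(kdL)$. The error is therefore $O(L\,\Gamma_\GP(x))$. This completes the proof of Theorem~\ref{th:upper}.\qed

\section{Concluding Remarks}

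Up to polylogarithmic factors, releasing a point set costs as much as clustering it with the best number of centers and then releasing only those centers. The multiplicities add no further polynomial cost, under either GP or CGP. Two questions remain. Our CGP mechanism evaluates $\Gamma$ exactly, searches a net of size exponential in $d$, and decodes by exhaustive search. It would be useful to obtain the same error in polynomial time. We have also not optimized the factor $L^{11}$, and the exact dependence of the optimal error on $\log n$ is open.

\appendix
\section{Proofs of the Technical Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:resolvent}]
Let $X$ and $X'$ be the operators on $\R^n$ with columns $v_i$ and $v'_i$, and let $G=X'-X$. Then $A=XX^*$ and $A'-A=GX'^*+XG^*$. Put $B=X^*(A+w)^{-1}$ and $B'=X'^*(A'+w)^{-1}$. By the resolvent identity, the difference in the lemma equals
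\[
w(A+w)^{-1}(A'-A)(A'+w)^{-1}=w(A+w)^{-1}\,GB'+(GB)^*\,w(A'+w)^{-1}.
\]
Its Hilbert--Schmidt norm is thus at most $\|GB'\|_\HS+\|GB\|_\HS$. Let $\theta=(\frac1w\sum_i\|v_i-v'_i\|^q)^{1/q}$, which we may assume is positive. We show $\|GB\|_\HS\le3\theta/2$, and the argument for $B'$ is the same.

Write $G=G_1+G_2$, where $G_1$ keeps the columns of norm greater than $\theta$ and $G_2$ keeps the others. The column norms of $G_1$ sum to at most $\theta^{1-q}\cdot\theta^qw=\theta w$. Each row $(A+w)^{-1}v_i$ of $B$ has norm at most $1/w$. Writing $G_1B$ as a sum of rank-one operators gives $\|G_1B\|_\HS\le\theta$.

Next, $\|G_2\|_\HS^2\le\theta^{2-q}\cdot\theta^qw=\theta^2w$. The operator norm of $B$ is at most $\sup_{s\ge0}s/(s^2+w)=1/(2\sqrt w)$. So $\|G_2B\|_\HS\le\theta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:hubs}]
We use the least-element lists of Cohen \cite{Coh97}. Draw $3\ell$ independent uniformly random orderings of $C$. All balls below are closed balls in $C$. Let $\mathcal L(c)$ be the set of elements that come first, in one of the orderings, within some ball around $c$.

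Sort $C$ by distance from $c$. An element of $\mathcal L(c)$ must, in one of the orderings, precede all elements sorted before it. For the $i$th element and a given ordering this has probability $1/i$, and these events are independent. Hence
\[
\mathbb E\big[2^{|\mathcal L(c)|}\big]\le\prod_{i\le N}(1+1/i)^{3\ell}=(N+1)^{3\ell}\le2^{6\ell^2}.
\]
By Markov's inequality and a union bound, some list has more than $8\ell^2$ elements with probability at most $N2^{-2\ell^2}\le1/N$.

Now fix $c,c'$. Let $r=\|c-c'\|$, and let $B_i$ be the ball of radius $2ir$ around $c$. Since $|C|\le2^\ell$, some $0\le i<\ell$ has $|B_{i+1}|\le2|B_i|$. In each ordering, the first element of $B_{i+1}$ lies in $B_i$ with probability at least $1/2$. If it does, it is also the first element of the ball of radius $(2i+1)r$ around $c'$, because that ball contains $B_i$ and is contained in $B_{i+1}$. It then belongs to $\mathcal L(c)\cap\mathcal L(c')$ and is within $2\ell r$ of both $c$ and $c'$.

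The probability that some pair has no such element is at most $N^22^{-3\ell}\le1/N$. As $N>2$, there are orderings for which neither failure occurs. Fix them, and choose one such element as the hub of each unordered pair.
\end{proof}

\end{document}
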